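# Lipschitz realization of discrete-time mean field dynamics for smooth kernels, and the exponent 1/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discrete-time multiagent systems with a common Lipschitz constant in the maximum mean discrepancy are known to have a Lipschitz mean field limit along a subsequence. We prove the converse for characteristic kernels on compact state spaces whose points are joined by smooth paths in feature space. Every Lipschitz control system on probability measures is the limit of deterministic $M$-agent systems with the same Lipschitz constant, provided that agents in the same state may move differently. For Gaussian kernels on convex sets in $\mathbb R^d$ of radius at most the bandwidth, we determine the optimal convergence exponent among bounds that are polynomial in $d$. The rate $M^{-\beta}$ is attainable for every $\beta<1/3$. No $\beta>1/3$ is attainable, even by systems that are merely continuous, although discontinuous systems reach $M^{-1/2}$. The finite systems inherit contraction rates and Lipschitz bounds on value functions from the mean field model.

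## I. Introduction

Controllers for large multiagent systems (MAS) are often designed on a mean field model, whose state is the distribution of the agents. The design must then be carried out by finitely many agents, and certifying this step is a central difficulty [2]. For deterministic discrete-time systems, Fiedler, Herty and Trimpe [1] treated the opposite direction. They proved that $M$-agent transition maps with a common Lipschitz constant $L$ in the maximum mean discrepancy (MMD) converge, along a subsequence, to an $L$-Lipschitz map on probability measures. Their compactness argument does not identify which maps occur as mean field limits (MFLs), or how many agents are needed to reproduce a given one. We address both questions.

If only accuracy matters, one can round each output of the model to a nearby empirical measure, with error $O(M^{-1/2})$. But rounding is discontinuous, so it destroys the Lipschitz bound. A mean field model can shift an arbitrarily small mass between distant states. An agent has mass $1/M$ and, as the data vary continuously, must pass through states in between.

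Section III contains our three main results. First, if the points of the state space are joined by $C^1$ paths in feature space, the MFLs of $L$-Lipschitz systems are exactly the $L$-Lipschitz maps (Theorem 3.1). As in the existence theorem of [1], symmetry is required only of the resulting empirical measure. Second, smoother paths give a rate that depends on the size of the state space only through the logarithm of a covering number and a bound on the paths. Its exponent tends to $1/3$ as the smoothness grows (Theorem 3.4). Third, for Gaussian kernels, $1/3$ cannot be exceeded with constants polynomial in the dimension, even for a system without input (Theorem 3.7). Informally, accuracy $\varepsilon$ in high dimension involves about $\varepsilon^{-2}$ parameters. Continuity forces about as many agents to be in transit at once, and their total mass $\varepsilon^{-2}/M$ must stay below $\varepsilon$. Section IV draws consequences for control.

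The closest structural result is due to Lavenant and Savaré [3]. They represent Wasserstein-Lipschitz maps that do not split atoms by continuous transport maps, whereas our maps may split mass. Sharp rates in stochastic mean field control [4] concern a prescribed particle system. Maurey's lemma [5] and MMD quantization [6], [7], [8] approximate one measure at a time. Continuous resampling has been developed for particle filters [9], [10], but without MMD-Lipschitz bounds uniform in $M$. Cohen, DeVore, Petrova and Wojtaszczyk [11] show that stable approximation in Hilbert space matches entropy numbers when the approximating set can be chosen freely. Here that set is prescribed, and stability changes the exponent. To our knowledge, neither the converse theorem nor the exponent $1/3$ was known.

Several ingredients have precedents. We treat a shrinking remainder in successive rounds, as Berger et al. [12] do for memoryless task assignment. Dividing weights by uniform random variables comes from priority sampling [13], and the perceptron covering argument from [14]. Topological lower bounds for continuous approximation appear in [15].

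## II. Preliminaries

*Measures and kernels.* Let $k$ be a kernel on $X$, with reproducing kernel Hilbert space $H_k$ and feature map $\phi(x)=k(\cdot,x)$. Throughout, $X$ is a compact metric space under $d_k(x,x')=\|\phi(x)-\phi(x')\|$. On the set $\mathcal P(X)$ of Borel probability measures, put
$$\Pi_k(\mu)=\int\phi\,d\mu,\qquad \gamma_k(\mu,\nu)=\|\Pi_k(\mu)-\Pi_k(\nu)\|.$$
We always assume that $k$ is characteristic, that is, $\Pi_k$ is injective [16]. Then the MMD $\gamma_k$ metrizes weak convergence. The empirical measures $\hat\mu[\vec x]=\frac1M\sum_i\delta_{x_i}$, $\vec x\in X^M$, form a compact set $\mathcal E_M(X)$.

*Systems.* Let $U$ be a nonempty compact subset of a Hilbert space. Give $\mathcal P(X)\times U$ the metric $(\gamma_k(\mu,\mu')^2+\|u-u'\|^2)^{1/2}$. A *system with $M$ agents* is a map $f_M:X^M\times U\to X^M$ such that $\hat\mu[f_M(\vec x,u)]$ is a function of $(\hat\mu[\vec x],u)$. The system is called continuous, or $L$-Lipschitz, if this function is. The $L$-Lipschitz systems are exactly those admitted in the existence theorem of [1]. For $f:\mathcal P(X)\times U\to\mathcal P(X)$, let
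$$\operatorname{err}(f_M,f)=\sup_{\vec x,u}\gamma_k\big(\hat\mu[f_M(\vec x,u)],f(\hat\mu[\vec x],u)\big).$$
A continuous $f$ is the *MFL* of $(f_M)_M$ if $\operatorname{err}(f_M,f)\to0$.

*Quantizers.* A quantizer is a map $Q:\mathcal P(X)\to\mathcal E_M(X)$. Its error is $\sup_\mu\gamma_k(Q(\mu),\mu)$, and it is *nonexpansive* if it is $1$-Lipschitz. Given $f$, choose $f_M$ with
$$\hat\mu[f_M(\vec x,u)]=Q\big(f(\hat\mu[\vec x],u)\big).\tag{1}$$
Then $\operatorname{err}(f_M,f)$ is at most the error of $Q$. If $f$ is $L$-Lipschitz and $Q$ is nonexpansive, then $f_M$ is $L$-Lipschitz.

*Smooth paths.* We use the following condition.

**Assumption 2.1 (order $r$).** There are $o\in X$ and $D\ge1$ with the following property. Each $z\in X$ is reached from $o$ by a path $p_z:[0,1]\to X$ such that $\phi\circ p_z$ is $C^r$ and its derivatives of orders $1,\dots,r$ have norm at most $D$.

For example, let $X\subset\mathbb R^d$ be compact and convex, and let $k(x,x')=\mathbb E\cos(\xi\cdot(x-x'))$ with $\mathbb E|\xi|^{2r}<\infty$. Identify $\phi(x)$ with $e^{i\xi\cdot x}\in L^2$. Along the segment from $o$ to $z$, the $j$-th derivative has squared norm $\mathbb E(\xi\cdot(z-o))^{2j}$, so the assumption holds. This includes Matérn kernels of smoothness $\nu>r$.

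By the *Gaussian setting* we mean that $k(x,x')=\exp(-|x-x'|^2/(2\sigma^2))$ and that $X\subset\mathbb R^d$ is compact, convex and within distance $\sigma$ of some $o\in X$. There the assumption holds for every $r$, with $D$ depending only on $r$. Moreover $d_k(x,x')\le|x-x'|/\sigma$.

Under Assumption 2.1, $M$ independent samples from $\mu$ satisfy $\mathbb E\gamma_k(\hat\mu[\vec x],\mu)^2\le D^2/M$. Hence there is a quantizer, not necessarily continuous, with error at most $DM^{-1/2}$.

*Two standard inequalities.* The metric projection $P$ onto a nonempty closed convex subset of a Hilbert space satisfies [17]
$$\|PZ-PZ'\|^2+\|(Z-PZ)-(Z'-PZ')\|^2\le\|Z-Z'\|^2.\tag{2}$$
Bonami's lemma [18, Ch. 9] states that a polynomial $h$ of degree at most $q$ in independent uniform signs satisfies $\mathbb Eh^4\le9^q(\mathbb Eh^2)^2$.

## III. Realization Results

### A. Characterization of mean field limits

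**Theorem 3.1.** Let Assumption 2.1 hold with order $1$, and let $L\ge0$. A map $f:\mathcal P(X)\times U\to\mathcal P(X)$ is the MFL of a sequence of $L$-Lipschitz systems if and only if it is $L$-Lipschitz.

**Remark 3.2.** 1) Equation (1) leaves the assignment of new states to agents free. It can be made permutation equivariant on configurations with distinct states. Ties must in general be broken using the agents' indices, since limits of fully equivariant systems send Dirac measures to Dirac measures.

2) Assumption 2.1 cannot be dropped. For $k(x,x')=1+\min(x,x')$ on $[0,1]$, the MMD is the $L^2$ distance between distribution functions. On $\mathcal E_M(X)$ these take values in $\frac1M\mathbb Z$, so their $L^1$ distance is at most $M\gamma_k^2$. Every Lipschitz curve in $\mathcal E_M(X)$ is therefore constant. Thus the Lipschitz map $f(\mu,u)=(1-u)\delta_0+u\delta_1$, $u\in[0,1]$, is not an MFL of Lipschitz systems.

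In the proofs of Theorems 3.1 and 3.4 we replace $k$ by $k/(2D)^2$. This divides all distances by $2D$ and bounds the derivatives in Assumption 2.1 by $1/2$.

Both proofs transfer mass through a queue of agents spread along a path. Fix distinct nodes $z_1,\dots,z_N\in X$ and an integer $m\ge1$. Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. In $\mathcal H=H_k\oplus\mathbb R$, whose last coordinate records mass, define
$$v_j=\big(\phi(z_j)-\phi(o),\tfrac12\big),\qquad c_j(t)=\big(\phi(p_{z_j}(\chi(t)))-\phi(o),\tfrac12\chi(t)\big),$$
$$S_j(y)=\sum_{i=0}^\infty c_j\Big(\frac{y-i}{m}\Big).$$
Note that $\|v_j\|\le1$ and $\|c_j(t)-v_j\|\le1$.

Call $y\in[0,\infty)^N$ *admissible* if $\sum_j\lceil y_j\rceil\le M$. For such $y$, place one agent at $p_{z_j}(\chi((y_j-i)/m))$ for each $j$ and each integer $0\le i<y_j$. Place the remaining agents at $o$. The resulting $\nu[y]\in\mathcal E_M(X)$ satisfies
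$$\Pi_k(\nu[y])-\phi(o)=\text{the $H_k$-component of }\ \frac1M\sum_jS_j(y_j).\tag{3}$$

**Lemma 3.3.** Each $S_j$ is $C^1$ and $S_j(0)=0$. For $y\ge0$ we have $\|S_j'(y)\|\le\sup|\chi'|$ and $\|S_j(y)-yv_j\|\le2m$. For fixed nodes,
$$\delta_m:=\max_j\sup_{y\ge m}\|S_j'(y)-v_j\|\to0\qquad(m\to\infty).$$
If Assumption 2.1 holds with order $r+2$, where $r\ge1$, then $\delta_m\le Cm^{-r-1}$ with $C$ depending only on $r$.

*Proof.* Only the first $\lceil y\rceil$ terms of $S_j(y)$ can be nonzero. All but at most $m$ of them equal $v_j$ and have zero derivative. This gives the two bounds.

For $y\ge m$,
$$S_j'(y)=\frac1m\sum_{i\in\mathbb Z}c_j'\Big(\frac{y-i}m\Big)$$
is a Riemann sum of mesh $1/m$ for $\int c_j'=v_j$. Uniform continuity of $c_j'$ gives $\delta_m\to0$.

With order $r+2$, the function $c_j'$ is $C^{r+1}$ and supported in $[0,1]$, with derivatives bounded in terms of $r$. Its Fourier transform at frequency $\xi$ therefore has norm at most $C|\xi|^{-r-1}$. Poisson summation bounds the error of the Riemann sum by $C\sum_{n\ne0}|nm|^{-r-1}$. ∎

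*Proof of Theorem 3.1.* Suppose $f$ is the MFL of $L$-Lipschitz systems. Approximate any two measures by empirical measures and let $M\to\infty$ in the Lipschitz inequality. Since $f$ is continuous, it is $L$-Lipschitz.

For the converse, by (1) it suffices to find nonexpansive quantizers whose errors tend to zero. Let $\varepsilon\in(0,1)$, and let the nodes form an $\varepsilon$-net. The vectors $\phi(z_j)$ are affinely independent because $k$ is characteristic. Let $w(\mu)$ be the barycentric coordinates of the projection of $\Pi_k(\mu)$ onto their convex hull. This projection is within $\varepsilon$ of $\Pi_k(\mu)$, and for some $\Lambda<\infty$,
$$|w(\mu)-w(\mu')|_1\le\Lambda\,\gamma_k(\mu,\mu'),$$
where $|\cdot|_1$ denotes the $\ell^1$ norm.

Choose $m$ with $\Lambda\delta_m\le\varepsilon$. For every $M\ge N(m+1)/\varepsilon$, the vector with entries $y_j=m+M(1-\varepsilon)w_j(\mu)$ is admissible. Put $Q(\mu)=\nu[y]$. By (3) and Lemma 3.3, its Lipschitz constant is at most $(1-\varepsilon)(1+\Lambda\delta_m)\le1$. Its error is at most $2\varepsilon+3mN/M\le5\varepsilon$. ∎

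### B. A rate without the curse of dimensionality

The preceding construction keeps agents on every path, and the number of paths is typically exponential in the dimension. Our second result avoids this cost.

**Theorem 3.4.** Let $r\ge2$ be an integer, and let Assumption 2.1 hold with order $r+2$. Let $N_M$ be the size of a smallest $1/M$-net of $(X,d_k)$. For every $M$ there is a nonexpansive quantizer with error at most
$$C_rD\,\big(\log(2MN_M)\big)^{2r^2}M^{-\frac{r-1}{3r+7}},\tag{4}$$
where $C_r$ depends only on $r$. Consequently, for every $L$-Lipschitz $f$ there is an $L$-Lipschitz system $f_M$ with $\operatorname{err}(f_M,f)$ bounded by (4).

In the Gaussian setting $N_M\le(3M)^d$, and $r$ can be taken as large as we like. This gives the following.

**Corollary 3.5.** For every $\beta\in(0,1/3)$ there are $C$ and $A$, depending only on $\beta$, such that in the Gaussian setting both conclusions of Theorem 3.4 hold with the bound $Cd^AM^{-\beta}$.

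To prove the theorem we fill only a few paths with agents, and each path is full before it carries any weight. The next lemma supplies reference weights for which the mass on light nodes is small, simultaneously for all exponential tilts. For $g\in\mathcal H$, write $g_j=\langle g,v_j\rangle$.

**Lemma 3.6.** For each $\theta\in(0,1]$ there are $\pi_1,\dots,\pi_N\in[1/(4N^3),1/N]$ such that, for all $g\in\mathcal H$,
$$\sum_j\min(\pi_je^{g_j},\theta)\le60\sqrt\theta\,\Big(\sum_j\pi_je^{g_j}+(1+\|g\|^2)\log(8N)\Big).$$

*Proof.* Let $\zeta_j$ be independent and uniform on $(0,1]$, and put $\pi_j=1/(4N^3\zeta_j^2)$. With probability at least $1/2$, all $\zeta_j\ge1/(2N)$, and then the $\pi_j$ lie in the stated range.

Fix $h\in\mathcal H$. Write $a_j=\pi_je^{h_j}=\lambda_j^2/\zeta_j^2$ with deterministic $\lambda_j>0$, and let $\eta_j=\min(a_j,\theta)/(8\sqrt\theta)\le1/8$. Since $\int_0^\infty\min(\lambda_j^2/t^2,\theta)\,dt=2\lambda_j\sqrt\theta$,
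$$\mathbb E\eta_j\le\tfrac14\min(\lambda_j,1)=\tfrac14\mathbb P(a_j\ge1).$$
It follows that
$$\mathbb E\exp\big(\eta_j-\mathbf 1_{\{a_j\ge1\}}\big)\le1+2\mathbb E\eta_j-(1-e^{-1})\mathbb P(a_j\ge1)\le1.$$
By independence and Markov's inequality, for each integer $n\ge0$ the bound
$$\sum_j\eta_j\le\sum_ja_j+(n+1)\log(8N)\tag{5}$$
fails with probability at most $(8N)^{-n-1}$.

At most $(2N)^n$ vectors $h$ are sums of $n$ elements of $\{\pm v_1,\dots,\pm v_N\}$, with repetition allowed. Since $\sum_{n\ge0}(2N)^n(8N)^{-n-1}\le1/6$, we can fix $\pi$ in the stated range such that (5) holds for all $n$ and all such $h$.

Now let $g$ be arbitrary and start from $h=0$. Whenever $|g_j-h_j|>1$ for some $j$, add $\operatorname{sign}(g_j-h_j)v_j$ to $h$. Each step lowers $\|g-h\|^2$ by at least $1$. After $n\le\|g\|^2$ steps we therefore have $|g_j-h_j|\le1$ for all $j$. Replacing $h$ by $g$ in (5) costs a factor $e$ on each side, and $8e^2<60$. ∎

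*Proof of Theorem 3.4.* Take as nodes a $1/M$-net of size $N=N_M$. It remains a $1/M$-net after rescaling $k$. Put
$$m=\lfloor M^{1/(3r+7)}\rfloor,\qquad T=2r+2,\qquad\Gamma=2\log(8N^3M),\qquad\varepsilon=m^{1-r}.$$
Constants $C$ below depend only on $r$. Let $C_0$ be sufficiently large in terms of $r$. If $m<C_0\Gamma^T$, the constant quantizer $\delta_o$ has error at most $1\le(C_0\Gamma^T/m)^{r-1}$, which gives (4). So assume $m\ge C_0\Gamma^T$. We construct a nonexpansive quantizer with error at most $5\varepsilon$.

Take $\pi$ from Lemma 3.6 with $\theta=m^{-4}$. For $l=1,\dots,T$, set
$$\tau_l=m^{-2r}(12\Gamma)^{1-l},\qquad\omega_l=\theta\tau_l.$$
Then $\tau_l\ge m^{-2r-1}\ge1/M$ and $\omega_l\ge m^{-2r-5}$. Write $\Phi w=\sum_jw_jv_j$, and define the compact convex set
$$\Sigma=\{\Phi s:\ s\ge0,\ |s|_1=1-3\varepsilon\}.$$

*Step 1: Weights.* For $Y\in\mathcal H$, put $Y^0=Y$ and $w^0=0$. In round $l=1,\dots,T$, let $g^l\in\mathcal H$ solve
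$$\Phi(\tilde w^l+a^l)+\tau_lg^l=Y^{l-1},\qquad\text{where}\quad\tilde w^l_j=w^{l-1}_je^{g^l_j/\Gamma},\quad a^l_j=\tau_l\pi_je^{g^l_j}.\tag{6}$$
Then define
$$b^l_j=\frac{(a^l_j-\omega_l)_+^2}{a^l_j},\qquad w^l=\tilde w^l+b^l,\qquad s^l=a^l-b^l,\qquad Y^l=\Phi(w^l+s^l).$$
Here $w^l$ is the mass settled so far, and $s^l$ is a remainder that the next round replaces. We have
$$Y^{l-1}=Y^l+\tau_lg^l,\qquad 0\le s^l_j\le2\min(a^l_j,\omega_l).$$

As a function of $g^l$, the left side of (6) is the gradient of a smooth function with Hessian at least $\tau_l$ times the identity. Hence the solution exists and is unique. By the implicit function theorem and induction, all these quantities are $C^1$ functions of $Y\in\mathcal H$. In Steps 2–4 we estimate them at points $Y\in\Sigma$.

*Step 2: The remainder decays.* Write $Y=\Phi s^0$ with $s^0\ge0$ and $|s^0|_1\le1$. Suppose inductively that $|s^{l-1}|_1\le1$. Taking the inner product of (6) with $g^l$ gives
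$$\sum_j(\tilde w^l_j-w^{l-1}_j)g^l_j+\sum_ja^l_jg^l_j+\tau_l\|g^l\|^2=\sum_js^{l-1}_jg^l_j.$$
The first sum is nonnegative. The second is at least $|a^l|_1-\tau_l$, because $te^t\ge e^t-1$ and $\sum_j\pi_j\le1$. With $G=\max(0,\max_jg^l_j)$, we obtain
$$|a^l|_1+\tau_l\|g^l\|^2\le\tau_l+G|s^{l-1}|_1.$$
If $G>0$, this implies $\tau_le^G/(4N^3)\le1+G\le2e^{G/2}$, and so $G\le\Gamma$. Thus
$$\max_jg^l_j\le\Gamma,\qquad|a^l|_1+\tau_l\|g^l\|^2\le\tau_l+\Gamma|s^{l-1}|_1\le2\Gamma.\tag{7}$$

Let $\sigma_l=2\sum_j\min(a^l_j,\omega_l)$. Lemma 3.6, multiplied by $2\tau_l$, and (7) yield
$$|s^l|_1\le\sigma_l\le120\Gamma^2m^{-2}\big(\tau_l+|s^{l-1}|_1\big)\le\frac{\tau_l+|s^{l-1}|_1}{m}\le1.$$
This closes the induction. Since $2\tau_{l-1}/m\le\tau_l$ for $l\ge2$, the same recursion gives $\sigma_l\le m^{-l}+2\tau_l/m$. In particular,
$$|s^T|_1\le\sigma_T\le3\tau_T/m.\tag{8}$$

Put $R=Y-Y^T=\sum_l\tau_lg^l$. By (7), and then by comparing the last coordinates of $Y$ and $Y^T$,
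$$\|R\|\le T\sqrt{2\Gamma}\,m^{-r}\le\varepsilon,\qquad|w^T|_1\le1-3\varepsilon+2\|R\|\le1-\varepsilon.\tag{9}$$

*Step 3: Sensitivity of the weights.* A dot denotes the derivative in a fixed direction $\dot Y$. For a nonnegative vector function $w$, let $I(w)=\sum_j\dot w_j^2/w_j$. If $w_j=0$, then $\dot w_j=0$ by nonnegativity, and we omit that term. By Cauchy–Schwarz, $I$ is subadditive and $|\dot w|_1^2\le|w|_1I(w)$.

Differentiating (6) and taking squared norms gives
$$\|\dot Y^{l-1}\|^2=\|\dot Y^l\|^2+\|\tau_l\dot g^l\|^2+2\tau_l\sum_j(\dot{\tilde w}^l_j+\dot a^l_j)\dot g^l_j.$$
Here $\sum_j\dot a^l_j\dot g^l_j=I(a^l)$. For $j$ with $w_j^{l-1}>0$, let $\xi_j$ and $\eta_j$ be the logarithmic derivatives of $\tilde w^l_j$ and $w^{l-1}_j$. Then $\dot g^l_j=\Gamma(\xi_j-\eta_j)$. By (7), $\tilde w^l_j\le ew^{l-1}_j$, and hence
$$2\sum_j\dot{\tilde w}^l_j\dot g^l_j\ge\Gamma\sum_j\tilde w^l_j(\xi_j^2-\eta_j^2)\ge\Gamma I(\tilde w^l)-e\Gamma I(w^{l-1}).$$

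For $a>\omega$, the function $b(a)=(a-\omega)^2/a$ satisfies $b'(a)^2/b(a)=(a+\omega)^2/a^3\le4/a$. Therefore $I(w^l)\le I(\tilde w^l)+4I(a^l)$. Combining these facts,
$$\|\dot Y^l\|^2+\|\tau_l\dot g^l\|^2+\frac{\tau_l}4I(w^l)+\tau_lI(a^l)\le\|\dot Y^{l-1}\|^2+e\Gamma\tau_lI(w^{l-1}).$$
We have $I(w^0)=0$, and $e\Gamma\tau_l\le\tau_{l-1}/4$ for $l\ge2$. Summing over $l$ therefore gives
$$\|\dot Y^T\|^2+\frac1T\|\dot R\|^2+E\le\|\dot Y\|^2,\qquad E:=\frac{\tau_T}4I(w^T)+\sum_l\tau_lI(a^l).\tag{10}$$
The term $E$ will absorb the error of replacing weights by agents.

*Step 4: From weights to agents.* Define
$$\alpha_j=\chi\Big(2\sum_l\frac{a^l_j}{\omega_l}-1\Big),\qquad y_j=m\alpha_j+Mw^T_j.$$
If $w^T_j>0$, then $a^l_j>\omega_l$ for some $l$, so $\alpha_j=1$ and $y_j\ge m$. In particular, $\alpha_j=0$ implies $y_j=0$.

By (7), the number of indices with $\alpha_j>0$ is at most
$$2\sum_l|a^l|_1/\omega_l\le n_*:=4T\Gamma m^{2r+5}.$$
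Since $(m+1)n_*\le m^{2r+8}\le\varepsilon M$, inequality (9) shows that $y$ is admissible.

Consider the discrepancy
$$B=\frac1M\sum_jS_j(y_j)-Y^T.$$
Lemma 3.3 and (8) give
$$\|B\|\le3mn_*/M+|s^T|_1\le\varepsilon.\tag{11}$$
Its derivative is
$$\dot B=\frac mM\sum_jS_j'(y_j)\dot\alpha_j+\sum_j\big(S_j'(y_j)-v_j\big)\dot w^T_j-\Phi\dot s^T.$$
We bound the squared norm of each term.

- By (7), $|\dot a^l|_1^2\le2\Gamma E/\tau_l$, so $|\dot\alpha|_1^2\le C\Gamma m^{6r+11}E$. Since $(m/M)^2\le m^{-6r-12}$, the first term contributes at most $C\Gamma E/m$.
- Only indices with $y_j\ge m$ occur in the second term. It contributes at most $\delta_m^2I(w^T)\le Cm^{-2r-2}E/\tau_T\le CE/m$.
- We have $|\dot s^T_j|=\min\big(1,(\omega_T/a^T_j)^2\big)|\dot a^T_j|$. By Cauchy–Schwarz and (8), the third term contributes at most $\sigma_TI(a^T)\le3E/m$.

For large $C_0$ it follows that $(T+1)\|\dot B\|^2\le E$. Insert this in (10), integrate along the segment between two points of $\Sigma$, and apply Jensen's inequality. Writing $\Delta$ for the difference of the values at the two points, we get
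$$\|\Delta Y^T\|^2+\frac1T\|\Delta R\|^2+(T+1)\|\Delta B\|^2\le\|\Delta Y\|^2.\tag{12}$$

*Step 5: Lipschitz constant one.* Let $P$ be the projection onto $\Sigma$. For $Z\in\mathcal H$, put
$$\bar Y(Z)=Y^T(PZ),\qquad\bar B(Z)=B(PZ),\qquad\bar R(Z)=Z-\bar Y(Z)=(Z-PZ)+R(PZ).$$
Combine (2), (12) and the inequality $\|p+p'\|^2/(T+1)\le\|p\|^2+\|p'\|^2/T$. This gives
$$\|\Delta\bar Y\|^2+\frac{\|\Delta\bar R\|^2}{T+1}+(T+1)\|\Delta\bar B\|^2\le\|\Delta Z\|^2.\tag{13}$$
Thus $\bar B$ is a strict contraction. For each $\mu\in\mathcal P(X)$ there is consequently a unique $Z$ with
$$Z+\bar B(Z)=W(\mu):=(1-3\varepsilon)\big(\Pi_k(\mu)-\phi(o),\tfrac12\big).$$
Define $Q(\mu)=\nu[y(PZ)]$. By (3), $\Pi_k(Q(\mu))-\phi(o)$ is the $H_k$-component of $\bar Y(Z)+\bar B(Z)$.

For two measures, (13) gives
$$\|\Delta W\|^2-\|\Delta\bar Y+\Delta\bar B\|^2=\|\Delta Z\|^2-\|\Delta\bar Y\|^2+2\langle\Delta\bar R,\Delta\bar B\rangle\ge0.$$
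Since $W$ is nonexpansive, so is $Q$.

Finally, $W(\mu)$ is within $1/M\le\varepsilon$ of $\Sigma$, because the nodes form a $1/M$-net. By (11), $\|Z-PZ\|\le2\varepsilon$. With (9),
$$\|W(\mu)-\bar Y(Z)-\bar B(Z)\|=\|\bar R(Z)\|\le3\varepsilon.$$
The factor $1-3\varepsilon$ changes the $H_k$-component by at most $3\varepsilon/2$. The error of $Q$ is therefore at most $5\varepsilon$. Undoing the rescaling gives (4), and (1) gives the statement about systems. ∎

### C. Optimality of the exponent

The lower bound already holds for a simple model of polarization. Each agent holds $d$ opinions in $[-1,1]$, and the population moves to the nearest distribution of extreme opinions.

**Theorem 3.7.** Consider the Gaussian setting with $X=[-1,1]^d$ and $\sigma=\sqrt d$. Let $f(\mu)$ be the $\gamma_k$-nearest probability measure to $\mu$ that is supported on $\{-1,1\}^d$. Then $f$ is $1$-Lipschitz. For every $\beta>1/3$ and $A\ge0$ there are integers $M_d\to\infty$ such that, for all large $d$, every continuous system with $M_d$ agents satisfies
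$$\operatorname{err}(f_{M_d},f)\ge d^AM_d^{-\beta}.$$

**Remark 3.8.** By (1), the same bound holds for continuous quantizers. Together with Corollary 3.5, the supremum of the exponents $\beta$ that admit a bound $Cd^AM^{-\beta}$ is exactly $1/3$. This is so whether one asks only for continuity or for preservation of the Lipschitz constant. The theorem does not exclude faster rates in a fixed dimension.

*Proof.* The map $f$ is a metric projection in $H_k$, so it is $1$-Lipschitz by (2).

For multi-indices $\alpha$, let
$$\psi_\alpha(x)=e^{-|x|^2/(2d)}\frac{x^\alpha}{\sqrt{\alpha!\,d^{|\alpha|}}}.$$
Expanding $e^{x\cdot x'/d}$ gives $k(x,x')=\sum_\alpha\psi_\alpha(x)\psi_\alpha(x')$, and hence
$$\gamma_k(\mu,\nu)^2=\sum_\alpha\Big(\int\psi_\alpha\,d(\mu-\nu)\Big)^2.\tag{14}$$
Fix $q\ge1$, to be chosen at the end. Let $d\ge q$ and $n=\binom dq$. Let $\Psi(\mu)\in\mathbb R^n$ list the integrals $\int\psi_\alpha\,d\mu$ over $\alpha\in\{0,1\}^d$ with $|\alpha|=q$. By (14), $\Psi$ is $1$-Lipschitz.

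*Step 1: A ball of targets.* We claim that the polytope $\Psi(\mathcal P(\{-1,1\}^d))$ contains the closed Euclidean ball $\mathbb B$ about $0$ of radius $\varrho=\frac14(9d)^{-q/2}$.

For a unit vector $c\in\mathbb R^n$, let $h=\sum_\alpha c_\alpha x^\alpha$. Under uniform signs, $\mathbb Eh=0$ and $\mathbb Eh^2=1$. Hölder's inequality and Bonami's lemma give $\mathbb E|h|\ge(\mathbb Eh^4)^{-1/2}\ge3^{-q}$. So $h\ge3^{-q}/2$ at some vertex. The support function of the polytope in direction $c$ is thus at least $e^{-1/2}d^{-q/2}3^{-q}/2\ge\varrho$, which proves the claim.

Triangulate the polytope, choose a preimage of each vertex, and interpolate linearly. This gives a continuous family $\mu_b\in\mathcal P(\{-1,1\}^d)$, $b\in\mathbb B$, with $\Psi(\mu_b)=b$.

Choose $\beta'\in(0,1/3)$ with $1-\beta<2\beta'$. Let $C'\ge1$ and $A'\ge0$ be constants for $\beta'$ in Corollary 3.5, and set
$$M=M_d=\big\lceil(2C'd^{A'}/\varrho)^{1/\beta'}\big\rceil.$$
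There is then a nonexpansive quantizer $Q$ with error at most $\varrho/2$.

Let $f_M$ be a continuous system and $\varepsilon=\operatorname{err}(f_M,f)$. Let $\nu_b\in\mathcal E_M(X)$ be its output when its initial empirical measure is $Q(\mu_b)$. Then $\nu_b$ is continuous in $b$. Since $f(\mu_b)=\mu_b$,
$$\gamma_k\big(\nu_b,f(Q(\mu_b))\big)\le\varepsilon,\qquad\gamma_k(\nu_b,\mu_b)\le\varepsilon+\varrho/2.\tag{15}$$

*Step 2: Few opinions are in transit.* Put $\lambda(x)=\sum_i(1-|x_i|)$, and let $e_i$ be the unit multi-indices. The function
$$\psi_0-\sqrt2\sum_i\psi_{2e_i}=e^{-|x|^2/(2d)}\big(1-|x|^2/d\big)$$
vanishes at the vertices and is at least $e^{-1/2}\lambda(x)/d$ on $X$. Its coefficient vector has norm $\sqrt{1+2d}$. From (14) and the first bound in (15),
$$\int\lambda\,d\nu_b\le3d^{3/2}\varepsilon.\tag{16}$$

Let $\rho$ act on each coordinate by $t\mapsto\max(-1,\min(1,2t))$, and let $\nu'_b$ be the image of $\nu_b$ under $\rho$. We have $d_k(x,\rho(x))\le\lambda(x)/\sqrt d$, so $\gamma_k(\nu'_b,\nu_b)\le3d\varepsilon$. By (15),
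$$|\Psi(\nu'_b)-b|\le\varrho/2+4d\varepsilon.\tag{17}$$
A coordinate that $\rho$ does not send to $\pm1$ contributes at least $1/2$ to $\lambda$. By (16), at most $6Md^{3/2}\varepsilon$ of the $Md$ coordinates of the agents in $\nu'_b$ differ from $\pm1$.

*Step 3: Counting dimensions.* Suppose that $8d\varepsilon<\varrho$. For $|c|\le\varrho/2-4d\varepsilon$, the continuous map $b\mapsto c+b-\Psi(\nu'_b)$ sends $\mathbb B$ into itself, by (17). Brouwer's fixed point theorem gives $b$ with $\Psi(\nu'_b)=c$. So the set $\{\Psi(\nu'_b):b\in\mathbb B\}$ has positive volume.

If also $6Md^{3/2}\varepsilon<n$, this set lies in finitely many smooth images of cubes of dimension less than $n$. It then has volume zero, a contradiction. Hence
$$\varepsilon\ge\min\Big\{\frac{\varrho}{8d},\ \frac{n}{6Md^{3/2}}\Big\}.$$

For fixed $q$ and $d\to\infty$, we have $n\asymp d^q$, $\varrho\asymp d^{-q/2}$ and $M\asymp d^{(A'+q/2)/\beta'}$. Therefore $\varepsilon M^\beta$ is at least a positive constant times $d^{\min(t_1,t_2)}$, where
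$$t_1=\frac\beta{\beta'}\Big(A'+\frac q2\Big)-\frac q2-1,\qquad t_2=q-\frac32-\frac{1-\beta}{\beta'}\Big(A'+\frac q2\Big).$$
Since $\beta>\beta'$ and $1-\beta<2\beta'$, both tend to infinity with $q$. Choose $q$ so that both exceed $A$. ∎

## IV. Application to Discrete-Time Control

### A. Setup

Let Assumption 2.1 hold with order $1$, and let $f$ be $L$-Lipschitz. Let $Q_M$ be a nonexpansive quantizer with error $\varepsilon_M$, and define $f_M$ by (1). By Section III we can arrange that $\varepsilon_M\to0$, and that $\varepsilon_M\le Cd^AM^{-\beta}$ in the Gaussian setting for any fixed $\beta<1/3$. The quantizer does not depend on the dynamics, the feedback or the cost.

### B. Contracting feedback

With an arbitrary quantizer, a contracting design is only guaranteed to approach a neighborhood of its equilibrium. With a nonexpansive one, the empirical measure converges at the designed rate for every $M$.

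**Proposition 4.1.** Let $\kappa:\mathcal P(X)\to U$ be such that $F(\mu)=f(\mu,\kappa(\mu))$ has Lipschitz constant $\lambda<1$, and let $\mu^*$ be the fixed point of $F$. For every $M$ there is $\mu_M^*\in\mathcal E_M(X)$ with
$$\gamma_k(\mu_M^*,\mu^*)\le\frac{\varepsilon_M}{1-\lambda}$$
such that each trajectory $\vec x(n+1)=f_M\big(\vec x(n),\kappa(\hat\mu[\vec x(n)])\big)$ satisfies
$$\gamma_k(\hat\mu[\vec x(n)],\mu_M^*)\le\lambda^n\gamma_k(\hat\mu[\vec x(0)],\mu_M^*).$$

*Proof.* The empirical measure evolves by $Q_M\circ F$, which is a $\lambda$-contraction of the compact space $\mathcal E_M(X)$. Its fixed point $\mu_M^*$ satisfies $\gamma_k(\mu_M^*,\mu^*)\le\varepsilon_M+\lambda\gamma_k(\mu_M^*,\mu^*)$. ∎

### C. Dynamic programming

Let $\ell:\mathcal P(X)\times U\to\mathbb R$ be continuous and $L_\ell$-Lipschitz in its first argument. The optimal values over $n$ steps are given by $V_0=0$ and
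$$V_{n+1}(\mu)=\inf_{u\in U}\big\{\ell(\mu,u)+V_n(f(\mu,u))\big\}.$$
The values $V_n^{[M]}$ of the $M$-agent system satisfy the same recursion on $\mathcal E_M(X)$, with $Q_M\circ f$ in place of $f$.

**Proposition 4.2.** Put $L_n=L_\ell\sum_{i=0}^{n-1}L^i$. For all $n$ and $M$, the infima are attained, $V_n$ and $V_n^{[M]}$ are both $L_n$-Lipschitz, and
$$\sup_{\mathcal E_M(X)}\big|V_n^{[M]}-V_n\big|\le\varepsilon_M\sum_{i=0}^{n-1}L_i.$$

*Proof.* Both $f$ and $Q_M\circ f$ are $L$-Lipschitz, and $L_{n+1}=L_\ell+LL_n$. The Lipschitz bounds follow by induction, and the infima are attained because $U$ is compact. For every $\nu\in\mathcal P(X)$,
$$\big|V_n^{[M]}(Q_M(\nu))-V_n(\nu)\big|\le\sup_{\mathcal E_M(X)}\big|V_n^{[M]}-V_n\big|+L_n\varepsilon_M.$$
Taking $\nu=f(\mu,u)$ in the recursion proves the error bound by induction. ∎

## V. Conclusion

When the state space is connected by smooth paths in feature space, the Lipschitz condition found in [1] completely describes the mean field limits of the systems admitted by its existence theorem. In the Gaussian setting, continuity lowers the best exponent with polynomial dependence on the dimension to $1/3$, and preserving the exact Lipschitz constant does not lower it further.

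The construction is centralized, uses a net of the state space, and gives a large power of $d$. Efficient and decentralized realizations, the endpoint $\beta=1/3$, and the optimal rate in a fixed dimension remain open.

## References

[1] C. Fiedler, M. Herty, and S. Trimpe, "Mean field limits for discrete-time dynamical systems via kernel mean embeddings," *IEEE Control Systems Letters*, vol. 7, 2023.

[2] M. di Bernardo, "Multi-scale control of large agent populations: From density dynamics to individual actuation," arXiv:2603.15160, 2026.

[3] H. Lavenant and G. Savaré, "Continuous transformations of probability measures and their transport representations," arXiv:2604.16653, 2026.

[4] S. Munoz, "The optimal rate of convergence in mean field control via recoupled shadow flows," arXiv:2607.11062, 2026.

[5] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–1981.

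[6] Y. Chen, M. Welling, and A. Smola, "Super-samples from kernel herding," in *Proc. UAI*, 2010.

[7] Z. Chen, T. Karvonen, H. Kanagawa, F.-X. Briol, and C. J. Oates, "Stationary MMD points," arXiv:2505.20754, 2025.

[8] F. Colasanto, M. Focardi, M. Fornasier, and F. Mattesini, "Sharp rates of MMD empirical estimation with power kernels," arXiv:2605.18497, 2026.

[9] S. Malik and M. K. Pitt, "Particle filters for continuous likelihood evaluation and maximisation," *Journal of Econometrics*, vol. 165, 2011.

[10] A. Corenflos, J. Thornton, G. Deligiannidis, and A. Doucet, "Differentiable particle filtering via entropy-regularized optimal transport," in *Proc. ICML*, 2021.

[11] A. Cohen, R. DeVore, G. Petrova, and P. Wojtaszczyk, "Optimal stable nonlinear approximation," *Foundations of Computational Mathematics*, vol. 22, 2022.

[12] A. Berger, W. Kuszmaul, A. Polak, J. Tidor, and N. Wein, "Memoryless worker-task assignment with polylogarithmic switching cost," in *Proc. ICALP*, 2022.

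[13] N. Duffield, C. Lund, and M. Thorup, "Priority sampling for estimation of arbitrary subset sums," *Journal of the ACM*, vol. 54, 2007.

[14] T. Zhang, "Covering number bounds of certain regularized linear function classes," *Journal of Machine Learning Research*, vol. 2, 2002.

[15] R. A. DeVore, R. Howard, and C. Micchelli, "Optimal nonlinear approximation," *Manuscripta Mathematica*, vol. 63, 1989.

[16] B. K. Sriperumbudur, A. Gretton, K. Fukumizu, B. Schölkopf, and G. R. G. Lanckriet, "Hilbert space embeddings and metrics on probability measures," *Journal of Machine Learning Research*, vol. 11, 2010.

[17] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed. Springer, 2017.

[18] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge University Press, 2014.
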